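# CHORD: Minimax Cluster Trees on an Unknown Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed to separate two density clusters across a valley of relative depth $\varepsilon$, when the data lie on an unknown $d$-dimensional manifold? On a known manifold the answer has order $\varepsilon^{-2}$. For an unknown one, Balakrishnan, Narayanan, Rinaldo, Singh and Wasserman (2013) proved that $\varepsilon^{-(d+2)}$ suffices in every ambient dimension. They also gave a lower bound of order $\varepsilon^{-d/2}$ for robust single linkage, and left the minimax rate open.

We determine that rate up to logarithmic factors. Uniformly over the ambient dimension, the exponent is
$$\max\Big\{2,\ \frac{d(d+4)}{4(d+2)}\Big\}.$$
Ignorance of the manifold therefore leaves the exponent unchanged exactly when $d\le6$.

The rate is attained by **CHORD**, which fits a pilot surface and uses unusually close pairs of sample points to measure the volume that the surface misses. The lower bound holds for all estimators. It hides a valley in fine corrugations of the manifold, and hides the corrugations behind coarser random ones that preserve volume to first order.

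## 1 Introduction

The cluster tree of a density $f$ records the connected components of the sets $\{f\ge\lambda\}$ at all levels (Hartigan, 1981). Chaudhuri and Dasgupta (2010) made its estimation a finite-sample question. In $\mathbb R^d$, clusters of level $\lambda$ and thickness $\sigma$, divided by a valley of relative depth $\varepsilon$, can be told apart from about $1/(\lambda\sigma^d\varepsilon^2)$ samples, and no estimator does substantially better.

Balakrishnan et al. (2013) posed the same question on an unknown submanifold of $\mathbb R^D$, seeking bounds free of $D$. The new difficulty is that a density is a mass divided by a volume, and the volume is now unknown too. Their algorithm works in balls so small that curvature hardly affects the volume, and filling such balls with data is expensive. We show that most of this expense can be avoided and that the rest cannot (Table 1).

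**Table 1.** Exponent of $1/\varepsilon$ in the sample complexity, with $\gamma=d(d+4)/(4(d+2))$. The first three rows are from Balakrishnan et al. (2013).

| | general $d$ | $d=6$ | $d=10$ | $d=20$ |
|---|---|---|---|---|
| known manifold | $2$ | 2 | 2 | 2 |
| unknown manifold, upper bound | $d+2$ | 8 | 12 | 22 |
| lower bound for robust single linkage | $d/2$ | 3 | 5 | 10 |
| **unknown manifold, minimax (this paper)** | $\max\{2,\gamma\}$ | **2** | **35/12** | **60/11** |

### 1.1 Contribution

Let the manifold have reach at least $\tau\ge\sigma$, and put
$$R=\frac{\sigma^2}{\tau^2\varepsilon},\qquad \gamma=\frac{d(d+4)}{4(d+2)} .$$
Up to logarithms and constants depending on $d$, the sample complexity is
$$\frac{\varepsilon^{-2}+R^{\gamma}}{\lambda\sigma^d}.\tag{1}$$

*(i) A local estimate.* CHORD (*Cluster Hierarchy On Residual Differences*) estimates a value between the local infimum and supremum of $f$, to relative error $\varepsilon/3$ (Proposition 2.5). It needs no smoothness of $f$ and no global upper or lower bound on it.

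*(ii) The tree.* Thresholding this estimate recovers all separated clusters simultaneously at the rate (1), in every ambient dimension (Theorem 3.1).

*(iii) A matching lower bound.* No estimator improves on (1) once $D$ is polylogarithmic in $1/\varepsilon$. For each $\theta>0$, a fixed ambient dimension already forces the exponent $\gamma-\theta$ (Theorem 4.1).

### 1.2 Related work

**Cluster trees.** Our separation condition is the manifold version, due to Balakrishnan et al. (2013), of the one in Chaudhuri and Dasgupta (2010) and Chaudhuri et al. (2014). The passage from local estimates to a tree, and the reduction of lower bounds to locating a valley, follow these papers. Rates under smoothness assumptions on $f$ appear in Jiang (2017) and Wang, Lu and Rinaldo (2019).

**Estimation on unknown manifolds.** Our pilot is a simple local polynomial fit, in the spirit of Aamari and Levrard (2019). Divol (2022) estimates the volume measure from such fits, and Berenfeld and Hoffmann (2021) estimate smooth densities. Under a curvature bound alone, the fitted volume has relative error about $n^{-2/d}$, which again leads to the exponent $d/2$. Going below it requires estimating that error.

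**Close pairs and corrugations.** The missing volume is a quadratic functional, a subject going back to Bickel and Ritov (1988). Close pairs in a random design are used to estimate noise variance by Robins et al. (2008) and Shen et al. (2020). Dobriban et al. (2026) combine them with a coarser local fit for that problem. Changing a metric by small oscillations in extra coordinates is the idea of Nash (1954).

## 2 CHORD: the local estimate and its two-sided bound

### 2.1 Manifolds, separation, and scales

Throughout, $M\subset\mathbb R^D$ is a compact smooth $d$-dimensional submanifold without boundary, of reach at least $\tau$. The sample $X=\{X_1,\dots,X_n\}$ is i.i.d. from a density $f$ with respect to volume on $M$. Balls are closed and Euclidean, $\omega_d$ is the volume of the unit $d$-ball, and $Z_\sigma=\{x\in M:\operatorname{dist}(x,Z)\le\sigma\}$.

We assume $0<\sigma\le\tau$ and $0<\varepsilon,\delta\le\frac12$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$.

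**Definition 2.1.** Connected sets $A,A'\subset M$ are *$(\sigma,\varepsilon)$-separated above level $\lambda$* if
$$\lambda':=\inf_{A_\sigma\cup A'_\sigma}f\ge\lambda$$
and some $S\subset M$ with $\sup_{S_\sigma}f<(1-\varepsilon)\lambda'$ meets every path in $M$ from $A$ to $A'$.

A *tree* is a family of subsets of $X$, any two of which are nested or disjoint. It is *correct* if, for every such pair with $A\cap X$ and $A'\cap X$ nonempty, it has disjoint members containing $A\cap X$ and $A'\cap X$.

We use two facts about reach.

- **(R1)** The reach is at least $\tau$ if and only if $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$ (Federer, 1959, Theorem 4.18).
- **(R2)** In that case the second fundamental form has norm at most $1/\tau$, and points at distance $r\le\tau/2$ are joined in $M$ by a path of length at most $2r$ (Niyogi, Smale and Weinberger, 2008, Propositions 6.1 and 6.3).

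Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\chi(u-z)^2=1$.

In Sections 2 and 3 we choose the unit of length so that $\sigma=1/\kappa_0$, for a small constant $\kappa_0\le1/20$. Then $\kappa:=1/\tau\le\kappa_0$. For a small constant $c_1$, the *pair scale* and the *pilot scale* are
$$t=c_1\min\{1,R^{-1/2}\},\qquad h=t^{(d+4)/(2d+4)} .$$
They satisfy
$$h^2\le t\le h,\qquad \kappa^2t^2\le c_1^2\varepsilon,\qquad h^{2d+4}=t^{d+4},\qquad h^{-d}=t^{-2\gamma}.\tag{2}$$

### 2.2 The pilot surface

Fix $x\in M$ and a finite set $\mathcal P_0\subset M$. We run two checks, resolving all choices by a fixed ordering.

1. Find $y_1,\dots,y_d\in\mathcal P_0\cap B(x,2)$ such that the vectors $y_i-x$ span a parallelepiped of volume at least $\frac12$. Let $T\cong\mathbb R^d$ be their span. Write $u(y)$ and $u^\perp(y)$ for the components of $y-x$ in $T$ and $T^\perp$.
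2. For each $z\in\mathbb Z^d$ with $|hz|\le5$, find $y_z\in\mathcal P_0\cap B(x,10)$ with $|u(y_z)-hz|\le h/(4d)$.

Suppose both succeed. Let $L_z:T\to T^\perp$ be the affine map sending $u(y)$ to $u^\perp(y)$ at $y=y_z,y_{z+e_1},\dots,y_{z+e_d}$. The pilot surface $\widehat M$ is parametrized over $|s|\le3$ by
$$\widehat Y(s)=x+s+\widehat G(s),\qquad \widehat G(s)=\sum_{|hz|\le4}\chi(s/h-z)^2L_z(s).$$

**Lemma 2.2 (The pilot).** *Suppose both checks succeed.*

*(a) There is a smooth $G:T\cap B(0,11)\to T^\perp$ with $G(0)=0$ and $\|DG\|+\|D^2G\|\le C\kappa$, whose graph $Y(u)=x+u+G(u)$ lies in $M$ and contains $M\cap B(x,10)$. Also $\|D\widehat G\|+\|D^2\widehat G\|\le C\kappa$.*

*(b) For $|u|\le2$, the point $Y(u)$ has a unique nearest point $\widehat Y(\pi(u))$ on $\widehat M$. The residual $\nu(u)=Y(u)-\widehat Y(\pi(u))$ is normal to $\widehat M$ there, and*
$$|\pi(u)-u|\le|\nu|\le C\kappa h^2,\qquad \|D\pi-I\|+\|D\nu\|\le C\kappa h,\qquad \|D^2\nu\|\le C\kappa .$$

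*Moreover, both checks succeed whenever every point of $M\cap B(x,9)$ is within $h/(4d)$ of $\mathcal P_0$.*

*Proof.* See Appendix A.

*A pilot that passes the checks is accurate, whatever density produced its points.*

### 2.3 The estimate

We regard $\pi$ and $\nu$ also as functions of $y=Y(u)$. At a sample point, both can be computed from the pilot alone. Let $H(y)$ be the trace of the second fundamental form of $\widehat M$ at $\widehat Y(\pi(y))$, and let $\widehat J$ be the volume element of $\widehat Y$.

Fix a Lipschitz probability density $w$ on $\mathbb R^d$ supported in the unit ball. Put $W=(w/\widehat J)\circ\pi$ on $Y(B(0,2))$, and $W=0$ elsewhere. Define
$$a(y)=W(y)\big(1+\langle H(y),\nu(y)\rangle\big),$$
$$k(y,y')=W(y)\,\frac{\mathbf 1\{|y-y'|\le t\}}{\omega_dt^d}\Big(\beta-\frac{d+2}{2t^2}\,|\nu(y')-\nu(y)|^2\Big),\qquad \beta=C_2\kappa^2h^2 .$$
By Lemma 2.2 we have $a\ge0$, and we can choose the constant $C_2$ so that $k\ge0$.

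**Definition 2.3 (Local estimate).** Let $\mathcal P_0,\mathcal P_1,\mathcal P_2$ be independent Poisson processes on $M$ with intensity $mf$. If a check fails on $\mathcal P_0$, set $\ell(x)=0$. Otherwise put
$$S_1=\frac1m\sum_{y\in\mathcal P_1}a(y),\qquad S_2=\frac1{m^2}\sum_{y\in\mathcal P_1,\ y'\in\mathcal P_2}k(y,y'),$$
and let $\ell(x)$ be the largest root of $(1+\beta)\ell^2=S_1\ell+S_2$.

### 2.4 The two-sided bound

**Lemma 2.4 (Volume identity).** *If both checks succeed, then*
$$\int_Ma+\iint_{M\times M}k=1+\beta+O(\kappa^2t^2).$$

*Proof.* Let $e_1,\dots,e_d$ be an orthonormal basis of $T_yM$. Write $p(y)=y-\nu(y)$ for the nearest point on $\widehat M$, and $p_i,\nu_i$ for derivatives along $e_i$. Put
$$\|\nabla\nu\|^2=\sum_i|\nu_i|^2,\qquad E=\frac12\int_MW\|\nabla\nu\|^2 .$$

*Single points.* Let $\mathrm{II}$ be the second fundamental form of $\widehat M$. Differentiating the normality of $\nu$ gives $\langle\nu_i,p_j\rangle=-\langle\nu,\mathrm{II}(p_i,p_j)\rangle$. Since $e_i=p_i+\nu_i$,
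$$\langle p_i,p_j\rangle=\delta_{ij}+2\langle\nu,\mathrm{II}(p_i,p_j)\rangle-\langle\nu_i,\nu_j\rangle .$$
Both corrections are $O(\beta)$. In particular $\sum_i\mathrm{II}(p_i,p_i)=H+O(\kappa\beta)$. Expanding the square root of the determinant gives
$$\operatorname{Jac}p=1+\langle H,\nu\rangle-\tfrac12\|\nabla\nu\|^2+O(\beta^2).$$
The map $\pi$ is $C^1$-close to the identity on $B(0,2)$, so it is injective and its image contains $B(0,1)$. Changing variables gives $\int_MW\operatorname{Jac}p=\int w=1$. Hence
$$\int_Ma=1+E+O(\beta^2),\qquad \int_MW=1+O(\beta).\tag{3}$$

*Pairs.* Work in the chart $Y$, with metric $g=DY^{\top}DY$ and volume element $J=\sqrt{\det g}$. The functions $g,J,W$ are $O(1)$-Lipschitz, and $W$ vanishes for $|u|>3/2$.

For $|\xi|\le t$, the difference $\nu(u+\xi)-\nu(u)$ is the mean of $D\nu(u+s\xi)\xi$ over $s\in[0,1]$. This vector varies by $O(\kappa t^2)$ with $s$, so its variance is $O(\kappa^2t^4)$. Therefore
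$$|\nu(u+\xi)-\nu(u)|^2=\int_0^1|D\nu(u+s\xi)\xi|^2\,ds+O(\kappa^2t^4).$$
Insert this in $\iint k$. The error term contributes $O(\kappa^2t^2)$.

For each $s$, substitute $v=u+s\xi$. Then
$$W(u)J(u)J(u+\xi)=W(v)J(v)^2+O(t),\qquad |Y(u+\xi)-Y(u)|^2=(1+O(t))\,\xi^{\top}g(v)\xi .$$
So the range of $\xi$ differs from the ellipsoid $\mathcal E_v=\{\xi^{\top}g(v)\xi\le t^2\}$ by a set of volume $O(t^{d+1})$. Since $|D\nu\,\xi|^2/t^2=O(\beta)$, these two replacements cost $O(\beta t)$. On the ellipsoid,
$$J(v)\int_{\mathcal E_v}d\xi=\omega_dt^d,\qquad J(v)\int_{\mathcal E_v}|D\nu(v)\xi|^2d\xi=\frac{\omega_dt^{d+2}}{d+2}\|\nabla\nu\|^2 .$$
We obtain
$$\iint k=\beta\int_MW-E+O(\kappa^2t^2+\beta t).$$
Add (3). Since $h^2\le t$, both $\beta^2$ and $\beta t$ are $O(\kappa^2t^2)$. ∎

*The pilot misses a volume $E=O(\kappa^2h^2)$, and close pairs recover it to within $O(\kappa^2t^2)$.*

**Proposition 2.5 (Two-sided bound).** *Let $\varphi>0$ satisfy $m\varphi\ge C_3\big(\varepsilon^{-2}+h^{-d}\log(1/h)\big)$, with $C_3$ a large constant.*

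*(i) If $f\le\varphi$ almost everywhere on $M\cap B(x,10)$, then $\ell(x)\le(1+\varepsilon/3)\varphi$ with probability at least $0.9$.*

*(ii) If $f\ge\varphi$ almost everywhere on $M\cap B(x,10)$, then $\ell(x)\ge(1-\varepsilon/3)\varphi$ with probability at least $0.9$.*

*Proof.* Put $\mu=m\varphi$. In case (ii), cover $M\cap B(x,9)$ by $O(h^{-d})$ balls of radius $h/(8d)$ centered in it. Each has volume at least $ch^d$ in $M$, by the chart over $T_xM$ constructed in Appendix A. All of them meet $\mathcal P_0$ with probability at least $1-Ch^{-d}e^{-c\mu h^d}\ge0.95$, and then both checks succeed. In case (i) a failed check does no harm. So condition on a pilot that passes.

Because $a,k\ge0$, adding points to $\mathcal P_1$ or $\mathcal P_2$ cannot decrease $\ell(x)$. By superposition in case (i) and thinning in case (ii), it suffices to treat the constant intensity $\mu$ on $M\cap B(x,10)$.

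Put $s_1=S_1/\varphi$ and $s_2=S_2/\varphi^2$. Their means are $\int a$ and $\iint k$. By Lemma 2.4 and (2), $|\mathbb E(s_1+s_2)-1-\beta|\le\varepsilon/6$ when $c_1$ is small. The Poisson variance formulas give $\operatorname{Var}s_1\le C/\mu$ and
$$\operatorname{Var}s_2=\frac{1}{\mu^2}\iint k^2+\frac1\mu\int\Big(\int k\,dy'\Big)^2dy+\frac1\mu\int\Big(\int k\,dy\Big)^2dy'\le\frac{C\beta^2}{\mu^2t^d}+\frac{C\beta^2}{\mu}.$$
By (2), $\beta^2h^{2d}/t^d=C_2^2\kappa^4t^4\le C\varepsilon^2$. Both variances are therefore at most $C\varepsilon^2/C_3$. Chebyshev's inequality gives $|s_1+s_2-1-\beta|\le\varepsilon/3$ with probability at least $0.95$.

On that event $r=\ell(x)/\varphi$ is positive and solves $(1+\beta)r=s_1+s_2/r$. Considering $r\ge1$ and $r\le1$ separately shows that $r$ lies between $1$ and $(s_1+s_2)/(1+\beta)$. Thus $|r-1|\le\varepsilon/3$. ∎

*The offset $\beta$ makes the statistic monotone in the data, so only constant densities need to be analyzed.*

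*Remark 2.6 (Where the exponent comes from).* At intensity $\mu$ the pilot has resolution $h\approx\mu^{-1/d}$, and about $\mu^2t^d$ pairs are closer than $t$. Each pair measures the missing volume with noise $\kappa^2h^2$. Requiring the average noise $\kappa^2h^2/(\mu t^{d/2})$ to match the bias $\kappa^2t^2\approx\varepsilon$ gives $\mu\approx R^\gamma$.

## 3 Recovering the tree

Let $L$ be an odd integer of order $C\log(n/\delta)$, and put $m=n/(10L)$. For each $i$, draw $3L$ independent Poisson numbers of mean $m$, and take disjoint subsamples of those sizes from $X\setminus\{X_i\}$. They give $L$ copies of $\ell(X_i)$. Let $\widehat f(X_i)$ be their median, or $0$ if the sample runs out.

For $s>0$, let $\mathcal G_s$ be the graph on $\{X_i:\widehat f(X_i)\ge s\}$ that joins points at distance at most $\sigma/4$. CHORD returns the components of all the graphs $\mathcal G_s$. These graphs are nested, so the output is a tree.

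**Theorem 3.1 (Upper bound).** *For every $D$, $M$, $f$ and $\lambda$, CHORD is correct with probability at least $1-\delta$ provided*
$$n\lambda\sigma^d\ \ge\ C\log\frac n\delta\,\Big(\varepsilon^{-2}+R^{\gamma}\log\frac1\varepsilon\Big).$$

*Proof.* Let $Z=\{x\in M:f\ge\lambda\text{ on }M\cap B(x,\sigma)\}$. If $Z$ is empty there is nothing to prove. Otherwise $\lambda\sigma^d\le C$, so $n$ is at least a large multiple of $\log(n/\delta)$.

*The estimates.* Condition on $X_i$ and extend the other points to an infinite i.i.d. sequence. The subsamples are then independent Poisson processes of intensity $mf$. Their total size has mean $0.3n$, and exceeds $n-1$ with probability at most $e^{-cn}$.

By (2), the hypothesis of Proposition 2.5 holds for every $\varphi\ge\lambda/2$. Let $f_i^-$ and $f_i^+$ be the essential infimum and supremum of $f$ on $M\cap B(X_i,10)$. Apply Hoeffding's inequality to the median and take a union bound over $i$. With probability at least $1-\delta/2$, for all $i$,
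$$\widehat f(X_i)\le(1+\tfrac\varepsilon3)\max\{f_i^+,\lambda/2\},\qquad \widehat f(X_i)\ge(1-\tfrac\varepsilon3)f_i^-\ \text{ if }f_i^-\ge\lambda.\tag{4}$$

*Coverage.* Take a maximal subset of $Z$ with pairwise distances greater than $\sigma/20$. The balls of radius $\sigma/40$ about its points are disjoint and have mass at least $c\lambda\sigma^d$, so there are at most $n$ of them. With probability at least $1-\delta/2$ they all meet $X$. Every point of $Z$ is then within $\sigma/10$ of $X$.

Assume both events. Let $A,A',S,\lambda'$ be as in Definition 2.1, and put $s=(1-\varepsilon/3)\lambda'$.

*Connectedness.* Since $10\le\sigma/2$, (4) shows that every sample point within $\sigma/2$ of $A$ is a vertex of $\mathcal G_s$. Consider the open balls of radius $\sigma/8$ that are centered at sample points and meet $A$. They cover the connected set $A\subset Z$, so their intersection graph is connected. Thus $A\cap X$ lies in one component of $\mathcal G_s$. The same holds for $A'$.

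*Separation.* By (R2), a path in $\mathcal G_s$ from $A$ to $A'$ yields a path in $M$ that stays within $\sigma/2$ of the vertices. It meets $S$, so some vertex $X_i$ is within $\sigma/2$ of $S$. Then (4) gives $\widehat f(X_i)\le(1+\varepsilon/3)(1-\varepsilon)\lambda'<s$, a contradiction. ∎

*For $d\le6$ we have $\gamma<2$, so the requirement is just $n\lambda\sigma^d\ge C\varepsilon^{-2}\log(n/\delta)$.*

## 4 The lower bound: a valley hidden in the geometry

**Theorem 4.1 (Lower bound).** *Let $0<\theta\le\frac14$, $D\ge\theta^{-C}$, $\varepsilon\le c$ and $\lambda\sigma^d\le c$. Suppose $n\ge12$ and*
$$n\lambda\sigma^d\ \le\ c\,\big(\varepsilon^{-2}+R^{\gamma-\theta}\big).$$
*Then for every estimator, possibly randomized, there are $M\subset\mathbb R^D$ of reach at least $\tau$ and a density on $M$ for which the estimator is incorrect with probability at least $1/3$.*

*Since $R\le1/\varepsilon$, the choice $\theta=1/\log(1/\varepsilon)$ gives the full rate (1) in ambient dimension $\log^C(1/\varepsilon)$.*

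The proof occupies the rest of this section. We now take $\sigma=1$ as the unit of length, and write $\kappa=1/\tau\le1$ and $N=n\lambda$. Thus $R=\kappa^2/\varepsilon$.

### 4.1 Two positions for the valley

Let $M_0\subset\mathbb R^d\times\mathbb R$ be a compact smooth hypersurface of reach at least $4\tau$ that meets $B(0,30)\times[-2,2]$ exactly in $B(0,30)\times\{0\}$. The boundary of a large smooth convex body with a flat face will do. Our manifolds are graphs over $M_0$, and we describe subsets by their coordinate $u\in B(0,30)$.

Let $B_1,B_2,B_3$ be the unit balls centered at $0,8e_1,16e_1$. Put $\rho_1=4$ and $\rho_2=12$. For $b\in\{1,2\}$, say that $(M,f)$ has *type $b$* if each $B_i$ has mass at least $\frac14$ and, for $|u|\le18$,
$$f\le2\lambda e^{-5\varepsilon/2}\ \text{ where }\big||u|-\rho_b\big|\le1,\qquad f\ge2\lambda e^{-\varepsilon/2}\ \text{ where }\big||u|-\rho_b\big|\ge2 .$$

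**Lemma 4.2.** *Suppose there are priors on instances of types 1 and 2 whose sample laws $\mathbb P_1,\mathbb P_2$ are within $0.1$ in total variation. Then every estimator is incorrect with probability at least $1/3$ on some instance.*

*Proof.* Projection to $M_0$ does not increase distances, and $e^{-2\varepsilon}<1-\varepsilon$. So the sphere $|u|=\rho_b$ is a separator in the sense of Definition 2.1. It separates $B_1$ from $\operatorname{conv}(B_2\cup B_3)$ in type 1, and $\operatorname{conv}(B_1\cup B_2)$ from $B_3$ in type 2.

Let $E_1$ be the event that some member of the output contains all sample points over $B_2\cup B_3$ and none over $B_1$. Define $E_2$ by exchanging $B_1$ and $B_3$. Let $U$ be the event that all three balls are occupied, so that $\mathbb P_1(U)\ge1-3(3/4)^n\ge0.9$.

On $U$, correctness in type $b$ implies $E_b$, and no tree satisfies both $E_1$ and $E_2$. The two success probabilities therefore sum to at most
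$$\mathbb P_1(E_1\cup U^c)+\mathbb P_1(E_2\cup U^c)+0.1\le1.2 .$$
One of them is at most $0.6$. ∎

*A correct tree reveals which of the two valleys is present.*

**The flat case.** Take $M=M_0$. On $|u|\le18$, set $f_b=2\lambda e^{-3\varepsilon}$ where $||u|-\rho_b|\le1$ and $f_b=2\lambda$ elsewhere. Add the remaining mass uniformly on $B_1\cup B_2\cup B_3$. The squared Hellinger distance between $f_1$ and $f_2$ is $O(\lambda\varepsilon^2)$, so the sample laws are within $O(\varepsilon\sqrt N)$ in total variation. This proves Theorem 4.1 when $R^{\gamma-\theta}\le\varepsilon^{-2}$.

From now on assume $R^{\gamma-\theta}>\varepsilon^{-2}$. Since $R\le1/\varepsilon$, this forces $d\ge7$. It also gives $R>\varepsilon^{-2/\gamma}$ and $N\le2cR^{\gamma-\theta}$.

### 4.2 Nested corrugations

**Scales.** Put $t=C_0R^{-1/2}$, with $C_0$ chosen in Lemma 4.3, and $h=t^{(d+4)/(2d+4)}$. Both are as small as we wish when $\varepsilon$ is small. Define
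$$x_j=(6/5)^{j-1}\big(5+\tfrac\theta2\log_2(1/t)\big),$$
and let $J\ge1$ be the last index with $h2^{-x_J}\ge2t$. Set
$$r_j=h2^{-x_j},\quad \alpha_j=2^{-x_j/4}\quad(j\le J),\qquad r_{J+1}=t,\quad\alpha_{J+1}=1 .$$
Then $r_{j+1}\le r_j/2$ and $\sum_j\alpha_j^2\le C$. Since $x_J\le\log_2(1/t)$, we also have $J\le C\log(1/\theta)$.

The *cell* $(j,z)$ is $r_j(z+(-1,1)^d)$, and $\chi_{j,z}(u)=\chi(u/r_j-z)$. The *color* of the cell is $z\bmod2$. Cells of the same level and color are disjoint.

**One cell.** Let $P(u)\in\mathbb R^q$ list the monomials of degree at most two in $u$. For a symmetric $d\times d$ matrix $Q$, let $\Gamma(Q)$ be the symmetric matrix determined by
$$P(u)^{\top}\Gamma(Q)P(v)=P(u)^{\top}P(v)-\tfrac12(u-v)^{\top}Q(u-v).$$
Fix a constant $q_0>0$ such that $\|\Gamma(Q)-I\|\le\frac12$ whenever $\|Q\|\le q_0$.

**The recursion.** Give each cell a matrix $Q_{j,z}$ with $\|Q_{j,z}\|\le q_0$ and an orthogonal matrix $O_{j,z}$. Start from $F_{J+2}=0\in\mathbb R^0$. For $j=J+1,\dots,1$ define
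$$V_{j,z}(u)=\chi_{j,z}(u)\Big(F_{j+1}(u),\ \eta\kappa\alpha_jr_j^2\,\Gamma(Q_{j,z})^{1/2}P(u/r_j-z)\Big),$$
$$F_j(u)=\Big(\sum_{z\equiv\iota\ (\mathrm{mod}\ 2)}O_{j,z}V_{j,z}(u)\Big)_{\iota\in\{0,1\}^d}.$$
Here $\eta$ is a small constant, and the second component of $V_{j,z}$ is replaced by zero when $|r_jz|>20$.

The target dimensions satisfy $k_j=2^d(k_{j+1}+q)$, so $d+1+k_1\le\theta^{-C}\le D$. Let $M$ be the graph of $F_1$ over the flat face, extended by zero over the rest of $M_0$.

For $|r_jz|\le20$, writing $P_u=P(u/r_j-z)$, we have
$$\langle V_{j,z}(u),V_{j,z}(v)\rangle=\chi_{j,z}(u)\chi_{j,z}(v)\Big[\langle F_{j+1}(u),F_{j+1}(v)\rangle+\eta^2\kappa^2\alpha_j^2r_j^2\Big(r_j^2P_u^{\top}P_v-\tfrac12(u-v)^{\top}Q_{j,z}(u-v)\Big)\Big].\tag{5}$$
Taking $u=v$ shows, by induction, that the norms $|V_{j,z}(u)|$ and $|F_j(u)|$ do not depend on any of the matrices $Q$ or $O$.

**The priors.** All the $O_{j,z}$ are independent and Haar distributed. For $j\le J$, the $Q_{j,z}$ are i.i.d. and independent of the rotations. Their density lives on the *trace-free* symmetric matrices, is supported in $\|Q\|\le q_0$, and has a smooth square root. Only the finest level depends on $b$:
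$$Q^{(b)}_{J+1,z}=q_0I\cdot\mathbf 1\big\{\big||tz|-\rho_b\big|\le\tfrac32\big\}.$$

**Lemma 4.3 (Geometry).** *For suitable constants $\eta$ and $C_0$, every such $M$ has reach at least $\tau$. There is a probability density $p$ on $B(0,18)$, not depending on $b$, $Q$ or $O$, whose lift to $M$ has type $b$. It satisfies $p\le C\lambda$ outside $B_1\cup B_2\cup B_3$.*

*Proof.* See Appendix A.

*Both hypotheses put the same mass over each region; the valley lies where the manifold has more volume.*

### 4.3 Hiding the close pairs

The sample consists of the points $(u_i,0,F_1(u_i))$, where the $u_i$ are i.i.d. from $p$ under both priors.

Call two of the $u_i$ a *critical pair* if they share a finest cell in which $Q^{(1)}\ne Q^{(2)}$. A pair is *$j$-isolated* if no other $u_i$ is within $\ell^\infty$-distance $2r_j$ of either of its points. In that case, a cell of level $j$ or finer that contains a point of the pair contains no third point. For a $J$-isolated critical pair $e$, let $j(e)$ be the least $j$ for which it is $j$-isolated.

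**Lemma 4.4 (Absorption).** *Fix distinct $u_1,\dots,u_n$ such that all critical pairs are $J$-isolated. The conditional laws of $(F_1(u_i))_i$ under the two priors are within total variation*
$$C\Big(\sum_e(t/h)^4\,2^{5x_{j(e)}}\Big)^{1/2}.$$

*Proof.* The critical pairs are disjoint. For $e=\{u,v\}$ define
$$\zeta_{J+1}(e)=-\tfrac12\eta^2\kappa^2t^2\sum_z\chi_{J+1,z}(u)\chi_{J+1,z}(v)\,(u-v)^{\top}\big(Q^{(2)}_{J+1,z}-Q^{(1)}_{J+1,z}\big)(u-v),$$
$$\zeta_j(e)=\zeta_{j+1}(e)\sum_z\chi_{j,z}(u)\chi_{j,z}(v).$$
By Cauchy–Schwarz, $|\zeta_j(e)|\le\frac12\eta^2\kappa^2t^2q_0|u-v|^2$.

*The shift.* For each cell $(j,z)$ with $j=j(e)$ that contains both points of $e$, choose a trace-free $\Delta_{j,z}$ with
$$\tfrac12\eta^2\kappa^2\alpha_j^2r_j^2\,(u-v)^{\top}\Delta_{j,z}(u-v)=\zeta_{j+1}(e).\tag{6}$$
A multiple of $\xi\xi^{\top}-I/d$, with $\xi=(u-v)/|u-v|$, does this and satisfies
$$\|\Delta_{j,z}\|\le\frac{Ct^2}{\alpha_j^2r_j^2}=C(t/h)^22^{5x_j/2}.$$
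Each pair uses at most $2^d$ cells, and by isolation no cell is used twice. Put $\Delta=0$ on all other cells.

Translating one $Q_{j,z}$ by $\Delta_{j,z}$ moves its law by $O(\|\Delta_{j,z}\|)$ in Hellinger distance, and squared Hellinger distance is subadditive over products. So we can couple the matrices of levels $j\le J$ to satisfy $Q^{(2)}=Q^{(1)}+\Delta$, except with the probability stated in the lemma. Fix matrices that satisfy this relation. It remains to couple the rotations so that the samples coincide.

*The rotations.* We proceed from level $J+1$ to level $1$, maintaining two properties at level $j$.

- The two models give the same value of $F_j$ at every sample point, except those in critical pairs with $j(e)<j$.
- For each such pair $e=\{u,v\}$, the value of $\langle F_j(u),F_j(v)\rangle$ in model 2 minus its value in model 1 is $\zeta_j(e)$.

We first show that the vectors $(V_{j,z}(u_i))_i$ have the same Gram matrix in both models, unless the cell contains both points of a critical pair with $j(e)<j$.

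At level $J+1$, any other cell either has equal matrices $Q$ or contains at most one sample point, and norms always agree. At a level $j\le J$ there are two cases.

- The cell contains no point of a critical pair with $j(e)\le j$. Then its $Q$ is unshifted, and the values of $F_{j+1}$ agree by induction.
- The cell contains a point of such a pair. Then it contains no third point, and the diagonal entries agree. If it contains both points and $j(e)=j$, the off-diagonal entries agree by (5), (6) and induction.

When the Gram matrices agree, there is an orthogonal $U$, determined by the finer levels, with $V^{(2)}_{j,z}(u_i)=UV^{(1)}_{j,z}(u_i)$ for all $i$. Set $O^{(2)}_{j,z}=O^{(1)}_{j,z}U^{-1}$. In the remaining cells use equal rotations. By Haar invariance, the rotations of model 2 are independent and Haar distributed conditionally on the finer levels. This gives the first property.

Now take a pair with $j(e)<j$. Cells containing only one of its points contribute the same vector in both models. The inner product therefore changes only through cells containing both points. These cells are unshifted, and by (5) the total change is $\zeta_j(e)$. This gives the second property.

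At level $1$ no exceptional pair remains. ∎

*Single points cannot detect the finest corrugation, and what a close pair detects can be attributed to a slightly different coarse one.*

**Proof of Theorem 4.1, concluded.** Critical pairs lie at distance at least $1$ from $B_1\cup B_2\cup B_3$, so $p\le C\lambda$ around them. Their expected number is at most $CN^2t^d$.

Since $h^{-d}=t^{-2\gamma}$, we have $Nh^d\le Cc\,t^{2\theta}\le1$. Counting triples, the expected number of critical pairs that are not $j$-isolated is at most
$$CN^2t^d\cdot Nr_j^d\le CN^2t^d\,2^{-dx_j}\qquad(j\le J).$$

The choice of $J$ gives $2^{-6x_J/5}<2t/h$, and hence $2^{-dx_J}\le(2t/h)^4$. Using $t^{d+4}=h^{2d+4}$, the probability that some critical pair is not $J$-isolated is at most $C(Nh^d)^2\le Cc^2$.

A pair with $j(e)=j+1$ is not $j$-isolated. Also $5x_{j+1}=6x_j$ and $d\ge7$. The sum in Lemma 4.4, taken over the $J$-isolated critical pairs, therefore has expectation at most
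$$CN^2t^d(t/h)^4\Big(2^{5x_1}+\sum_{j<J}2^{(6-d)x_j}\Big)\le C(Nh^d)^2\,t^{-5\theta/2}\le Cc^2 .$$
By Jensen's inequality the two sample laws are within $Cc$ in total variation. For small $c$, Lemmas 4.2 and 4.3 finish the proof. ∎

## 5 Discussion

**Mass versus volume.** The two terms of (1) have different sources. The first is the cost of counting points to relative accuracy $\varepsilon$. The second is the cost of learning the volume they occupy. The second can dominate only when $d\ge7$.

**Uniform versus fixed ambient dimension.** Theorems 3.1 and 4.1 determine the best bound that is free of $D$. For one fixed large $D$, they place the exponent between $\max\{2,\gamma-D^{-c}\}$ and $\max\{2,\gamma\}$. For $d\le6$ the flat construction gives the exponent $2$ in every $D>d$. We do not determine the exact exponent for $d\ge7$ in a fixed codimension.

**Limits.** The bounds differ by logarithmic factors, and we have not optimized the dependence of the constants on $d$. CHORD takes $d$, $\sigma$, $\tau$, $\varepsilon$ and $\delta$ as input. It also assumes that the sample lies exactly on the manifold, and we make no claim about noisy observations.

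## Appendix A. Deferred proofs

### Proof of Lemma 2.2

*Charts.* Let $T$ be any $d$-plane at angle $O(\kappa)$ from $T_xM$. By (R1) and (R2), all tangent planes and secants of $M\cap B(x,20)$ make angle $O(\kappa)$ with $T$. On the part of $M$ in the open ball, the projection $y\mapsto u(y)$ is therefore an injective local diffeomorphism that distorts distances by a factor $1+O(\kappa^2)$. Its image is relatively open and closed in the open ball of radius $12$ in $T$, so it contains that ball.

This gives a graph $G$ with $\|DG\|\le C\kappa$. The normal component of $D^2G$ is the second fundamental form, and normal projection is bounded below on $T^\perp$. Hence $\|D^2G\|\le C\kappa$.

The vectors in the first check have smallest singular value at least $c$, and by (R1) they lie within $2\kappa$ of $T_xM$. So their span is a plane of the kind just considered.

*The checks.* Suppose $\mathcal P_0$ is $h/(4d)$-dense in $M\cap B(x,9)$. The chart over $T_xM$ supplies points of $\mathcal P_0$ within $O(\kappa+h)$ of $x+e_i$, for an orthonormal basis $(e_i)$ of $T_xM$. These pass the first check. Points near $Y(hz)$ pass the second.

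*The fit.* The edge matrix of each interpolation simplex is $h(I+E)$ with $\|E\|\le\frac12$. By Taylor's theorem,
$$|L_z-G|\le C\kappa h^2,\qquad \|DL_z-DG\|\le C\kappa h$$
within distance $Ch$ of $hz$. Near $hz_0$ we have $\widehat G-L_{z_0}=\sum_z\chi(\cdot/h-z)^2(L_z-L_{z_0})$, with $O(1)$ nonzero terms. Differentiating gives
$$|\widehat G-G|\le C\kappa h^2,\quad \|D\widehat G-DG\|\le C\kappa h,\quad \|D^2\widehat G\|\le C\kappa,\quad \|D^3\widehat G\|\le C\kappa/h .$$
This completes (a).

*The nearest point.* The function $s\mapsto\frac12|\widehat Y(s)-Y(u)|^2$ has gradient
$$\Phi(u,s)=s-u+D\widehat G(s)^{\top}\big(\widehat G(s)-G(u)\big)$$
and Hessian $I+O(\kappa^2)$ on $|s|\le3$. So it has a unique minimizer $\pi(u)$. Comparison with $s=u$ gives $|\pi(u)-u|\le|\nu|\le C\kappa h^2$. The minimizer is therefore interior, and $\nu$ is normal.

At $(u,\pi(u))$,
$$\partial_s\Phi+\partial_u\Phi=D\widehat G(s)^{\top}\big(D\widehat G(s)-DG(u)\big)+\big\langle D^2\widehat G(s),\widehat G(s)-G(u)\big\rangle=O(\kappa h).$$
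All second derivatives of $\Phi$ at that point are $O(\kappa)$, because the only term containing $D^3\widehat G$ is multiplied by $\widehat G(s)-G(u)=O(\kappa h^2)$. Implicit differentiation gives $\|D\pi-I\|\le C\kappa h$ and $\|D^2\pi\|\le C\kappa$. The bounds on $\nu=Y-\widehat Y\circ\pi$ follow from the chain rule. ∎

### Proof of Lemma 4.3

*Derivatives.* Let $\Xi_j=(\chi_{j,z})_z$. This is a unit vector whose derivatives of order $i\le2$ are $O(r_j^{-i})$. Let $\Lambda_j$ collect the second components of the $V_{j,z}$. Near any point, $F_1$ is the image under a constant linear isometry of
$$\bigoplus_{j=1}^{J+1}\ \Xi_1\otimes\dots\otimes\Xi_{j-1}\otimes\Lambda_j ,$$
restricted to the cells active there. Since $\sum_{l\le j}1/r_l\le2/r_j$, the $j$th summand has derivatives of order $i\le2$ bounded by $C\eta\kappa\alpha_jr_j^{2-i}$. Summing squares gives
$$\|D^iF_1\|\le C\eta\kappa h^{2-i}\qquad(i=0,1,2),\tag{7}$$
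with $C$ independent of $J$.

*Reach.* Extend $F_1$ to a map $F$ on $\mathbb R^{d+1}$ by multiplying by a fixed cutoff in the last coordinate, equal to $1$ at $0$ and supported in $[-1,1]$. Then $M$ is the graph of $F$ over $M_0$. Choose $\eta$ so that $\|DF\|\le1$ and $\|D^2F\|\le\kappa/2$.

For $y,y'\in M_0$, let $v$ be the projection of $y'-y$ onto $T_yM_0$. By (R1), $|y'-y-v|\le\kappa|y'-y|^2/8$. So the corresponding secant of $M$ differs from the tangent vector $(v,DF(y)v)$ by at most
$$2\cdot\frac\kappa8|y'-y|^2+\frac\kappa4|y'-y|^2=\frac{|y'-y|^2}{2\tau}.$$
That secant has length at least $|y'-y|$, so (R1) shows that $M$ has reach at least $\tau$.

*Volume.* We have $DF_j^{\top}DF_j=\sum_zDV_{j,z}^{\top}DV_{j,z}$, and each summand is obtained by applying $\partial_u\partial_v$ to (5) at $u=v$. Since $\sum_z\chi_{j,z}^2=1$ and $\sum_z\chi_{j,z}\nabla\chi_{j,z}=0$, the terms containing $F_{j+1}$ sum to
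$$DF_{j+1}^{\top}DF_{j+1}+|F_{j+1}|^2\sum_z\nabla\chi_{j,z}\nabla\chi_{j,z}^{\top}.$$
The second term here does not depend on $Q$ or $O$. Hence on $|u|\le18$ the metric $g=I+DF_1^{\top}DF_1$ is
$$g=g_0+\eta^2\kappa^2\sum_{j,z}\alpha_j^2r_j^2\chi_{j,z}^2Q_{j,z},$$
where $g_0$, the metric at $Q=0$, does not depend on $b$ or $O$.

By (7), both $g$ and $g_0$ are $I+O(\kappa^2h^2)$. The matrices of levels $j\le J$ are trace-free, so
$$\log\det g-\log\det g_0=dq_0\eta^2\kappa^2t^2\psi_b+O(\kappa^4h^4),\qquad \psi_b=\sum_{z:\,||tz|-\rho_b|\le3/2}\chi_{J+1,z}^2 .$$
The function $\psi_b$ equals $1$ where $||u|-\rho_b|\le1$ and vanishes where $||u|-\rho_b|\ge2$.

Choose $C_0$ so that $dq_0\eta^2C_0^2=6$. The main term is then $6\varepsilon\psi_b$. The error is at most $\varepsilon$ for small $t$, because $\kappa^4h^4\le C_0^2\varepsilon\,t^{4/(d+2)}$.

Finally, let $p$ be $2\lambda\sqrt{\det g_0}$ on $B(0,18)$, plus the remaining mass spread uniformly on $B_1\cup B_2\cup B_3$. That remainder is at least $\frac34$ when $\lambda\le c$. The lifted density is $p/\sqrt{\det g}$, which has type $b$ by the last display. ∎

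## References

- E. Aamari and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics* 47.
- S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman (2013). Cluster trees on manifolds. *NeurIPS*; arXiv:1307.6515.
- C. Berenfeld and M. Hoffmann (2021). Density estimation on an unknown submanifold. *Electronic Journal of Statistics* 15.
- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- K. Chaudhuri and S. Dasgupta (2010). Rates of convergence for the cluster tree. *NeurIPS*.
- K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg (2014). Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.
- V. Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields* 183.
- E. Dobriban, R. Mukherjee, J. Robins and Z. Wang (2026). Preprint on two-scale variance estimation in random-design regression. Cited from memory; no result of it is used.
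- H. Federer (1959). Curvature measures. *Transactions of the AMS* 93.
- J. Hartigan (1981). Consistency of single linkage for high-density clusters. *JASA* 76.
- H. Jiang (2017). Density level set estimation on manifolds with DBSCAN. *ICML*.
- J. Nash (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.
- P. Niyogi, S. Smale and S. Weinberger (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* 39.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Y. Shen, C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.
- D. Wang, X. Lu and A. Rinaldo (2019). DBSCAN: optimal rates for density-based cluster estimation. *JMLR* 20; arXiv:1706.03113.
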